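# A Polynomial-Time Polylogarithmic Approximation for Sequential Incentive Design with Restarts or a Worst-Case Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays a myopic agent, stage by stage, to lead it to a target set in a Markov decision process. The agent has one of $k$ known types, but the principal does not know which. Minimizing the worst-case expected payment is known to be PSPACE-hard. We assume that every type can reach the target from every state, and give a deterministic adaptive algorithm that computes each offer in polynomial time. Up to an arbitrarily small additive term, its cost is $O(\log^3 k)$ times the optimal cost from the worst initial state. If the agent can be sent back to its initial state for free, this is an $O(\log^3 k)$-approximation for the original problem. The factor does not depend on the number of states or on the duration of the interaction, and the types may also differ in their transition probabilities. Under a standard complexity assumption, the exponent cannot be reduced below two. For a fixed initial state, no factor depending only on $k$ is achievable without restarts, or for stationary incentives with restarts, unless P = NP.

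## I. Introduction

Suppose that a ridesharing company wants a driver to cross a city and offers a bonus at each junction. The company does not know whether this driver dislikes distance, congestion, or particular districts. Each offer moves the driver and also reveals something about the driver's preferences. An expensive detour may therefore pay for itself through what the company learns on the way. We ask whether the company can balance these two effects efficiently and with a guarantee.

Savas, Gupta, and Topcu [1] formalized this question as the *behavior modification problem* (BMP) and proved that it is PSPACE-hard. They solved the case in which one type demands more than all the others. For general type sets, they turned to stationary incentives, which ignore what has been observed, and left the adaptive problem without an approximation algorithm.

We show that the adaptive problem can be approximated well whenever no state is much more expensive than the initial one. The paper makes three contributions.

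First, assuming that the target is always reachable, we give an algorithm whose cost is within $O(\log^3 k)$ of the optimal cost from the worst state. It allows cycles, stochastic and type-dependent transitions, and simultaneous offers on all actions. When transitions do not depend on the type, as in [1], we also estimate that optimal cost within the same factor in randomized polynomial time.

Second, we prove that the factor $\log^{2-\beta}k$ is unattainable for every $\beta>0$, unless NP has randomized quasi-polynomial-time algorithms.

Third, we prove that the stationary problem is NP-hard to approximate within any factor, even with restarts. In the presence of restarts, giving up adaptivity therefore makes approximation harder.

The main idea is to replace the continuum of offers by one offer per state-action pair. These offers are tailored to a fictitious *reference agent*. Any behavior that distinguishes the true agent from the reference agent also distinguishes it from a constant fraction of the plausible types. Moreover, every cheap incentive sequence yields a cheap way to expose such behavior or to reach the target.

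**Related Work:** Reddi and Brunskill [2] study incentives for a myopic agent with hidden preferences over a fixed set of actions. Ben-Porat et al. [3] consider budgeted incentives in Markov decision processes (MDPs) for a known agent. Our model also contains a shortest-path version of multi-model MDPs [4].

The closest predecessor of our scheme is the $O(\log^2 n\log k)$-approximation of Gupta, Nagarajan, and Ravi [5] for identifying one of $k$ scenarios in an $n$-point metric. We borrow their idea of planning against majority answers. In their setting, motion is symmetric and under the planner's control, and the tests are given and noiseless. Here the agent chooses the motion, the motion is directed and random, and the tests must be designed and paid for. Noisy tests without a state are treated in [6].

Our algorithm uses a covering subroutine. Chekuri and Pál [7] gave a logarithmic approximation for directed submodular orienteering in quasi-polynomial time. Rohwedder and Zenklusen [8] extended such guarantees to MDPs with horizon $H$, and obtained the factor $O(H^\beta)$ in polynomial time. For deterministic graphs, see also [9] and the logarithmic polynomial-time factor reported in [10]. We need stochastic transitions and no dependence on a horizon, so we prove the required statement in full. Our use of averaging was prompted by a remark in [10] about an earlier "local averaging" algorithm for group Steiner tree. The analysis uses the Rademacher–Menshov chaining argument [11]. The statistical tools, namely Hellinger chain inequalities [12] and square-root likelihoods [13], are also known.

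## II. Preliminaries

**Notation:** All input numbers are rationals written in binary. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. Agents and incentive sequences

An instance has a finite state set $S$, finite action sets $\mathcal A(s)$, a set $B\subseteq S$ of absorbing targets, an initial state $s_1\notin B$, and a set $\Theta$ of $k$ types. Type $\theta$ has rewards $\mathcal R_\theta(s,a)$ and next-state distributions $\mathcal P_\theta(s,a)$. The transitions are *common* if they do not depend on $\theta$. We write
$$r_\theta(s,a):=\max_{b\in\mathcal A(s)}\mathcal R_\theta(s,b)-\mathcal R_\theta(s,a).$$

An *incentive sequence* $\gamma$ maps each history of states, offers, and actions to an offer $\delta\in\mathbb R_{\ge0}^{\mathcal A(s)}$ at the current state $s$. The agent takes an action $a$ that maximizes $\delta(a)-r_\theta(s,a)$, and receives $\delta(a)$. The principal also incurs a given fee $\varphi\ge0$ per stage until $B$ is reached.

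As in [1], ties are resolved against the principal. Thus $f(\gamma,\theta,s)$ denotes the supremum, over tie-breaking rules, of the expected total cost from $s$. It is infinite if some rule fails to reach $B$ almost surely.

### B. Distances between distributions

For distributions $p,q$ on a finite set, let
$$d(p,q):=1-\sum_i\sqrt{p_iq_i},\qquad \Delta(p,q):=\frac12\sum_{i:\,p_i+q_i>0}\frac{(p_i-q_i)^2}{p_i+q_i}.$$
Both lie in $[0,1]$ and equal $1$ when the supports are disjoint. Since $2d(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, we have
$$d\le\Delta\le2d,\qquad d(p,q)\le2d(p,p')+2d(p',q).\tag{1}$$
For a function $g\ge0$, the inequality $p_i\le2q_i+2(\sqrt{p_i}-\sqrt{q_i})^2$ gives
$$\mathbb E_p\,g\le2\,\mathbb E_q\,g+4\|g\|_\infty\,d(p,q).\tag{2}$$
For numbers $h_t\in[0,1]$, we also use
$$\tfrac12\min\Big\{1,\sum_th_t\Big\}\le1-\prod_t(1-h_t)\le\min\Big\{1,\sum_th_t\Big\}.\tag{3}$$

**Lemma 1.** *Suppose that each internal node of a finite rooted tree carries two distributions on its children. Let $\mathsf P,\mathsf P'$ be the induced distributions on leaves. For a leaf, let $H$ be the sum of the distances $d$ between the two distributions at its proper ancestors. Then*
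$$\tfrac18\,\mathbb E_{\mathsf P}\min\{1,H\}\le d(\mathsf P,\mathsf P')\le12\,\mathbb E_{\mathsf P}\min\{1,H\}.$$

The lemmas are proved in Appendix A and the theorems in Appendix B.

## III. Problem Statement

The following assumption is in force throughout.

**Assumption:** From every state, every type can reach $B$ with positive probability under some choice of actions.

Let
$$V(s):=\inf_\gamma\max_{\theta\in\Theta}f(\gamma,\theta,s),\qquad \overline V:=\max_{s\in S}V(s).$$
For common transitions and $\varphi=0$, the number $V(s_1)$ is the value of the BMP of [1]. In its non-adaptive variant (N-BMP), offers depend only on the current state.

**Problem 1 (Uniform behavior modification (U-BMP)).** Find an incentive sequence that minimizes $\max_{\theta,s}f(\gamma,\theta,s)$.

The principal observes the initial state, so the value of the U-BMP is $\overline V$.

**Definition 1.** An instance *has restarts* if every state outside $B$ has an action $a$ such that, for every type $\theta$, the action leads to $s_1$ with probability one and $r_\theta(s,a)=0$.

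**Remark 1.** An arbitrarily small payment induces a restart. Hence, with restarts, $\overline V\le V(s_1)+\varphi\le2V(s_1)$. In particular, $\overline V=V(s_1)$ when $\varphi=0$.

## IV. Summary of the Results

Table I lists the approximation factors. The upper bounds allow an arbitrarily small additive error. The lower bounds hold for common deterministic transitions and $\varphi=0$.

**Table I.** Approximability of behavior modification.

| Problem | Upper bound | Lower bound |
|---|---|---|
| U-BMP | $O(\log^3k)$ | $\log^{2-\beta}k$ (Theorem 3) |
| BMP with restarts | $O(\log^3k)$ | $\log^{2-\beta}k$ (Theorem 3) |
| BMP with $\overline V\le\rho V(s_1)$ | $O(\rho\log^3k)$ | $\Omega(\rho)$ (Theorem 4) |
| N-BMP with restarts | none | every factor (Theorem 4) |

Section V gives the precise statements. Section VI constructs the reference agent, and Section VII presents the algorithm.

## V. Approximability of Behavior Modification

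### A. Upper bounds

**Theorem 1.** *There is a deterministic algorithm that, given an instance satisfying the Assumption and a rational $\epsilon>0$, implements an incentive sequence $\gamma$ with*
$$f(\gamma,\theta,s)\le O(\log^3 2k)\,(\overline V+\epsilon)\qquad\text{for all }\theta\in\Theta,\ s\in S.$$
*It computes the offer at stage $t$ in time polynomial in the input size and $t$. If the instance has restarts, $\overline V$ can be replaced by $V(s_1)$.*

The guarantee does not come from buying computation time with idle stages. Suppose that some incentive sequence has expected payment at most $U>0$ and expected duration at most $T$, for all types, initial states, and tie-breaking rules. Theorem 1 with $\varphi=U/T$ and $\epsilon=U$ gives expected payment $O(U\log^32k)$ and expected duration $O(T\log^32k)$.

With common transitions, the value itself can be estimated offline, however long the interaction lasts.

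**Theorem 2.** *For instances with common transitions that satisfy the Assumption, a randomized polynomial-time algorithm, given $\epsilon>0$, outputs a number $\widehat K$ such that, with probability at least $2/3$,*
$$\widehat K/16-\epsilon\le\overline V\le O(\log^32k)\,\widehat K.$$

### B. Lower bounds

The next two theorems concern common deterministic transitions and $\varphi=0$.

**Theorem 3.** *Fix $\beta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, no randomized polynomial-time algorithm approximates $V(s_1)=\overline V$ within $O(\log^{2-\beta}k)$ on instances with restarts.*

The reduction is from group Steiner tree, as in [5].

**Theorem 4.** *Let an integer $D\ge2$ be part of the input.*

*(a) It is NP-hard to distinguish $V(s_1)=1$ from $V(s_1)\ge D$, even if $\overline V\le D+1$.*

*(b) On instances with restarts, it is NP-hard to distinguish whether the N-BMP has value $1$ or value at least $D$.*

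Both parts adapt the encoding of clauses by types from [1]. Part (a) shows that Theorem 1 cannot hold with $V(s_1)$ in place of $\overline V$ through an efficiently computable estimate on general instances, unless NP-hard problems are tractable.

## VI. A Reference Agent

In this section we fix a distribution $\mu$ on $\Theta$ and a budget $K>0$ with $K\ge\varphi$.

### A. A finite set of offers

Let $m_{s,a}(x):=\mu\{\theta:r_\theta(s,a)\le x\}$ and
$$c(s,a):=\min\big\{K,\ \min\{x\ge0:m_{s,a}(x)\ge1/4\}\big\}.$$
An action is *affordable* if $m_{s,a}(K)\ge1/4$. A state $s\notin B$ is *regular* if the following conditions hold:

- (R1) Every affordable action satisfies $m_{s,a}(c(s,a))>3/4$.
- (R2) Some action satisfies $c(s,a)=0$.

The other states outside $B$ are *splitting*. The principal will use only the following *moves*.

1. At a regular state, there is an *ordinary move* for each affordable action $a$. It offers $c(s,b)$ on every action $b$ and breaks ties in favor of $a$. Its *price* is $c(s,a)+\varphi$. A type *accepts* the move if it takes $a$.
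2. At a splitting state, there is a single *closing move*. If (R1) fails for some action $a$, the move offers $c(s,a)$ on $a$ alone and breaks ties in favor of $a$. Otherwise it offers zero on all actions.
3. At a target, there is a single fictitious closing move, which involves no interaction.

Closing moves have price zero. We account for their actual cost separately.

Ties are broken by adding distinct amounts from $[0,\eta]$ to the offers, in a fixed order with the favored action highest. Here $0<\eta\le K$, and $1/\eta$ exceeds a common denominator of $K$ and the rewards. Every type then has a unique response, which does not depend on $\eta$.

### B. The reference process

The *outcome* of a move is the action taken together with the next state. At a target it is a symbol $\top$. Let $O_\theta$ be the distribution of the outcome for type $\theta$.

We define a reference distribution $O$ for each move. For a closing move, $O$ is concentrated on a new symbol $\bot$. For an ordinary move $(s,a)$, let $\varrho_\theta$ be the least number such that
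$$\mu\big\{\theta':\Delta(\mathcal P_\theta(s,a),\mathcal P_{\theta'}(s,a))\le\varrho_\theta\big\}>1/2.$$
Choose $\theta_0$ with the smallest $\varrho_{\theta_0}$. Under $O$, the action is $a$ and the next state has distribution $\mathcal P_{\theta_0}(s,a)$.

The *discrepancy* of type $\theta$ at a move is the rational number $h_\theta:=\Delta(O_\theta,O)$. It equals $1$ at closing moves and at moves that $\theta$ refuses.

**Lemma 2.** *For every move at a state outside $B$ and every $\theta\in\Theta$,*
$$\mu\{\theta':d(O_\theta,O_{\theta'})\ge h_\theta/16\}\ge1/4.$$

A *plan* starts at a given state and, based on its history, repeatedly selects a move or stops. An execution also ends after a closing move, or after an outcome that has probability zero under $O$. The sequence of outcomes is the *record*.

For a deterministic plan, $\mathsf P_\theta$ and $\mathsf Q$ denote the distributions of the record when outcomes follow $O_\theta$ and $O$, respectively. If the $t$-th move of a record has discrepancies $h_{\theta,t}$, we set
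$$H_\theta:=\sum_th_{\theta,t},\qquad \chi:=\sum_\theta\mu_\theta\Big(1-\prod_t(1-h_{\theta,t})\Big).$$
We let $W$ be the total price of the record plus $\eta$ times its number of moves.

The next lemma shows that the finite set of moves suffices to compete with all incentive sequences.

**Lemma 3.** *If $K>8V(s)$, some deterministic plan of bounded length from $s$ has total price at most $3K$ on every record and satisfies $\mathbb E_{\mathsf Q}\chi\ge1/48$.*

## VII. An Algorithm for Behavior Modification

### A. Computing a covering plan

Consider a known finite MDP whose moves have nonnegative prices and whose states $u$ carry sets $F(u)\subseteq\Theta$. A plan may stop at any time. It *covers* $\theta$ if it visits a state whose set contains $\theta$. For a possibly randomized plan $\pi$, let $\operatorname{cov}(\pi)$ be the expected $\mu$-mass covered and $\operatorname{price}(\pi)$ the expected total price. Put
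$$L:=\lceil\log_2(k+1)\rceil,\qquad J:=2^L.$$

**Lemma 4.** *Let $F(u_0)=\emptyset$, and let $\lambda,\xi>0$ be rational. In polynomial time, one can compute a number $\Phi^\star$ and a randomized plan $\pi$ from $u_0$, with polynomially many memory states and finite expected length, such that*
$$2\operatorname{cov}(\pi)-\lambda\operatorname{price}(\pi)\ \ge\ \Phi^\star\ \ge\ \frac{\operatorname{cov}(\pi')}{2(1+L^2)}-\lambda\operatorname{price}(\pi')-5J\xi$$
*for every plan $\pi'$ of bounded length from $u_0$.*

The method stores one plan for each state and each of $J$ levels. Each stored plan maximizes a concave quadratic function over all ways of traveling to plans of lower levels.

Applying the method to the reference process and removing the randomization gives the next lemma. Put
$$\alpha:=96(1+L^2),\qquad M:=192\,\alpha K.$$

**Lemma 5.** *Given $\mu$, $K$, and $s$, a polynomial-time procedure either rejects, or returns $\eta$ and a deterministic plan from $s$ that has finite expected length under $\mathsf Q$ and satisfies*
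$$\mathbb E_{\mathsf Q}[M\chi-2W]\ge K.\tag{4}$$
*It does not reject if $K>8V(s)$. Each decision of the plan is a polynomial-time function of a configuration, which ranges over a set of polynomial size, and of the current products $w_\theta=\prod_t(1-h_{\theta,t})$.*

### B. Synthesizing the incentive sequence

The principal maintains likelihoods $\ell_\theta$, initially equal to $1$. Until the agent reaches $B$, it repeats the following *round*.

1. Let $\mu_\theta$ be proportional to $\big\lfloor2k\sqrt{\ell_\theta/\max_{\theta'}\ell_{\theta'}}\big\rfloor$.
2. Apply Lemma 5 at the current state with $K=2^i(\varphi+\epsilon)$, for $i=0,1,\dots$, until a plan is returned.
3. Execute this plan with the agent, stopping early as soon as $W\ge M$.
4. Multiply each $\ell_\theta$ by the probability of the observed record under type $\theta$.

## VIII. Conclusions and Future Directions

When the target is reachable from every state, an adaptive principal can efficiently come within $O(\log^3k)$ of the optimal cost from the worst state. With restarts, this approximates the BMP itself, while the stationary variant remains inapproximable.

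The exponents in Theorems 1 and 3 differ by one, and we do not know which is correct. Replacing $L^2$ by $O(L)$ in Lemma 4 would close this gap. Another question is whether a comparable guarantee holds for an agent that misleads the principal in order to raise later offers.

## References

[1] Y. Savas, V. Gupta, and U. Topcu, "On the complexity of sequential incentive design," arXiv:2007.08548, 2020.

[2] S. J. Reddi and E. Brunskill, "Incentive decision processes," *UAI*, 2012.

[3] O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler, "Principal-agent reward shaping in MDPs," *AAAI*, 2024.

[4] L. N. Steimle, D. L. Kaufman, and B. T. Denton, "Multi-model Markov decision processes," *IISE Transactions*, 2021.

[5] A. Gupta, V. Nagarajan, and R. Ravi, "Approximation algorithms for optimal decision trees and adaptive TSP problems," *Mathematics of Operations Research*, 2017.

[6] K. Gan, S. Jia, and A. Li, "Greedy approximation algorithms for active sequential hypothesis testing," arXiv:2103.04250, 2021.

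[7] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," *FOCS*, 2005.

[8] L. Rohwedder and R. Zenklusen, "Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering," arXiv:2609.15539, 2026.

[9] L. Rohwedder, "Approximating submodular orienteering via rooted subgraph decomposition," arXiv:2611.03212, 2026.

[10] "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

[11] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. AMS, 1989.

[12] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX-RANDOM*, 2009.

[13] S. Walker and N. L. Hjort, "On Bayesian consistency," *Journal of the Royal Statistical Society, Series B*, 2001.

[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, 1980.

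[15] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *STOC*, 2003.

## Appendix A

**Proof of Lemma 1:** Let $d_t$ be the distance at the $t$-th node of the path. Put $A:=1-d(\mathsf P,\mathsf P')$ and $m:=\mathbb E_{\mathsf P}\min\{1,H\}$.

For the lower bound, let $w:=\prod_t(1-d_t)$. At a node with $d_t<1$, the geometric mean of the two distributions, divided by $1-d_t$, is a distribution. Hence $\sum_{w>0}\sqrt{\mathsf P\mathsf P'}/w\le1$. Leaves with $w=0$ have $\mathsf P\mathsf P'=0$. Two applications of the Cauchy–Schwarz inequality give
$$A^2\le\sum\sqrt{\mathsf P\mathsf P'}\,w\le(\mathbb E_{\mathsf P}w^2)^{1/2}.$$
Thus $\mathbb E_{\mathsf P}w\ge A^4\ge1-4d(\mathsf P,\mathsf P')$. By (3), $m\le8d(\mathsf P,\mathsf P')$.

For the upper bound, work under $\mathsf P$. Let $Z_t$ be the square root of the likelihood ratio $\mathsf P'/\mathsf P$ of the $t$-th node. The conditional mean of $Z_{t+1}$ is $(1-d_t)Z_t$. Let $\tau$ be the first time at which the node is a leaf, or $Z_t>2$, or $\sum_{i\le t}d_i>1$. Then
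$$1-\mathbb EZ_\tau=\mathbb E\sum_{t<\tau}Z_td_t\le2m.$$
Since $\mathbb EZ_\tau^2\le1$, we get $\mathbb E(Z_\tau-1)^2\le4m$. For $z>2$ we have $z\le2(z-1)^2$, so $\mathbb E[Z_\tau;Z_\tau>2]\le8m$. Therefore
$$A\ge\mathbb E[Z_\tau;\ \tau\text{ is at a leaf}]\ge1-2m-8m-2\,\mathsf P(H>1)\ge1-12m.\qquad\square$$

**Proof of Lemma 2:** We omit the state from the notation.

Consider a splitting state. If the move tests an action $a$ that violates (R1), a type takes $a$ exactly when $r_\theta(a)\le c(a)$. These types have mass in $[1/4,3/4]$. Otherwise (R2) fails, every type takes an action $b$ with $r_\theta(b)=0$, and each action is taken by mass less than $1/4$. In both cases, no action is taken by mass more than $3/4$. Types that take different actions are at distance $1$, which proves the claim.

Consider an ordinary move $a$. A type $\theta'$ that takes $b\ne a$ satisfies $c(b)-r_{\theta'}(b)>c(a)-r_{\theta'}(a)$. Hence $r_{\theta'}(b)<c(b)$ or $r_{\theta'}(a)>c(a)$. The first event has mass less than $1/4$ by the definition of $c$, and so does the second by (R1). Each $b\ne a$ is therefore taken by mass less than $1/2$. This proves the claim when $\theta$ refuses.

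Suppose that $\theta$ accepts. The sets defining $\varrho_\theta$ and $\varrho_{\theta_0}$ both have mass above $1/2$, so they intersect. By (1),
$$h_\theta\le4(\varrho_\theta+\varrho_{\theta_0})\le8\varrho_\theta.$$
By the minimality of $\varrho_\theta$, types $\theta'$ of total mass at least $1/2$ satisfy $\Delta(\mathcal P_\theta(a),\mathcal P_{\theta'}(a))\ge\varrho_\theta$. Such a type either refuses, and is then at distance $1$ from $\theta$, or accepts and satisfies $d(O_\theta,O_{\theta'})\ge\varrho_\theta/2\ge h_\theta/16$. $\square$

**Proof of Lemma 3:** For an offer $\delta$ at a regular state, let $a(\delta)$ maximize $\delta(a)-c(a)$ over the affordable actions, with a fixed rule for ties. By (R2),
$$\delta(a(\delta))\ge c(a(\delta)).\tag{5}$$

*Claim: If $\theta$ accepts the move $a=a(\delta)$, then either $a$ is a best response of $\theta$ to $\delta$, or every best response is paid at least $K$.*

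Let $b$ be a best response with $\delta(b)<K$. Then $\delta(a)-c(a)\ge\delta(b)-c(b)$. For affordable $b$, this is the definition of $a$. For any other $b$, it follows from (5) and $c(b)=K$. Acceptance gives $c(a)-r_\theta(a)\ge c(b)-r_\theta(b)$. Adding the two inequalities shows that $a$ is a best response, which proves the claim.

Choose $\gamma$ with $f(\gamma,\theta,s)<K/8$ for all $\theta$. Let each type break ties in favor of $a(\delta)$ at regular states, and otherwise in a fixed order. Choose $N$ so that, under $\gamma$, each type is outside $B$ after $N$ stages with probability at most $1/8$.

The plan simulates $\gamma$ against an agent that always answers $a(\delta)$:

- At a splitting state or a target, it makes the closing move.
- At a regular state, it stops if $N$ stages have passed or the simulated cost has reached $K$.
- Otherwise it obtains $\delta$ from $\gamma$, makes the move $a(\delta)$, and adds $\delta(a(\delta))+\varphi$ to the simulated cost.

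By (5), the total price before the last ordinary move is below $K$. That move has price at most $2K$, so the total is at most $3K$.

Fix $\theta$. Let $E$ be the set of records that end because the plan stops at a regular state. All moves in such a record are accepted. Couple the execution of the plan with the real interaction between $\gamma$ and $\theta$, using the same transitions while their actions agree. On $E$, the claim shows that they agree throughout unless $\gamma$ makes a payment of at least $K$. So on $E$, the real interaction costs at least $K$ or is outside $B$ after $N$ stages. Markov's inequality gives $\mathsf P_\theta(E)\le1/4$.

Every record outside $E$ has probability zero under $\mathsf P_\theta$ or under $\mathsf Q$. Thus
$$d(\mathsf Q,\mathsf P_\theta)\ge1-\sqrt{\mathsf P_\theta(E)}\ge1/2.$$
Lemma 1 and (1) give $\mathbb E_{\mathsf Q}\min\{1,H_\theta\}\ge1/24$. Apply (3) and average over $\theta$. $\square$

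**Proof of Lemma 4:** Write $\|x\|^2:=\sum_\theta\mu_\theta x_\theta^2$. A *label* is a pair $z=(x,p)\in[0,1]^\Theta\times\mathbb R_{\ge0}$. A plan *realizes* it if the plan covers each $\theta$ with probability at least $x_\theta$ and has expected price at most $p$. Define
$$\Phi(x,p):=1-\|\mathbf 1-x\|^2-\lambda p=\sum_\theta\mu_\theta(2x_\theta-x_\theta^2)-\lambda p.$$

*Construction.* We compute a label $z_j(u)$, and a plan from $u$ realizing it, for every state $u$ and $j=0,\dots,J$. Let $z_0(u):=(0,0)$, which is realized by stopping. Let $z_j^+(u)$ be $z_j(u)$ with the coordinates in $F(u)$ raised to $1$. The same plan realizes it.

At level $j\ge1$, the *exits* at a state $v$ are the labels $z_i(v)$ and $z_i^+(v)$ with $i<j$. Let $P$ be the transition function. Consider nonnegative variables $n(v,a)$ for moves and $e(v,z)$ for exits such that, for every state $v$,
$$\sum_an(v,a)+\sum_ze(v,z)=\mathbf 1\{v=u\}+\sum_{v',a}n(v',a)P(v',a,v).\tag{6}$$
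Summing over $v$ shows that $\sum e(v,z)=1$. Associate with a solution the label
$$\sum_{v,z}e(v,z)\,z+\Big(0,\ \sum_{v,a}n(v,a)\operatorname{price}(v,a)\Big).$$
These labels form a convex set $\mathcal Z_j(u)$. It contains the expected label of every procedure that follows a plan of bounded length from $u$ and then takes an exit.

Conversely, given a solution of (6), choose moves and exits at each state with probabilities proportional to the variables. The expected visit counts of this rule are the least nonnegative solution of its flow equations, so they are bounded by those of the given solution. The rule therefore exits in finite expected time. Its exit distribution is at most $e$ and has total mass one, so it equals $e$. Continuing with the stored plan of the chosen exit realizes the label.

Let $z^*=(x^*,p^*)$ maximize $\Phi$ on $\mathcal Z_j(u)$. This is a feasible convex quadratic program with bounded optimal value, so an exact rational solution can be found in polynomial time [14]. Obtain $z_j(u)=(x_j(u),p_j(u))$ by rounding $x^*$ down and $\lambda p^*$ up to multiples of $\xi$. Since $\Phi(z^*)\ge0$, we have $\lambda p^*\le1$. All stored labels thus have polynomial length.

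Let $\pi$ be the plan for $z_J(u_0)$, and put $\Phi^\star:=\Phi(z_J(u_0))$. The plan only needs to remember which pair $(j,u)$ it is executing. The first inequality of the lemma follows from $\Phi(x,p)\le2\sum_\theta\mu_\theta x_\theta-\lambda p$.

*An inequality for the stored labels.* The first-order optimality condition gives $\Phi(z^*)-\Phi(x,p)\ge\|x^*-x\|^2$ for $(x,p)\in\mathcal Z_j(u)$. A random label $Z$ with first component $X$ satisfies $\Phi(\mathbb EZ)=\mathbb E\Phi(Z)+\mathbb E\|X-\mathbb EX\|^2$. So if $\mathbb EZ\in\mathcal Z_j(u)$, then
$$\Phi(z^*)-\mathbb E\Phi(Z)\ge\mathbb E\|x^*-X\|^2.$$
Rounding changes $\Phi$ by at most $3\xi$ and the squared distance by at most $2\xi$. Hence
$$\Phi(z_j(u))-\mathbb E\Phi(Z)+5\xi\ge\mathbb E\|x_j(u)-X\|^2.\tag{7}$$

*Comparison with $\pi'$.* Run $\pi'$. For $1\le i\le J$, let $u_i$ be its state at the $i$-th time at which the covered set grows. If there is no such time, use the time at which $\pi'$ stops. Let $C_i$ be the price paid until then, with $C_0=0$. Put
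$$X_i:=x_{J-i}(u_i),\qquad\psi_i:=\mathbb E\big[\Phi(z_{J-i}(u_i))-\lambda C_i\big].$$
Then $\psi_0=\Phi^\star$ and $X_J=0$. Since $J>k$, we also have $\psi_J=-\lambda\operatorname{price}(\pi')$. Let $\Gamma:=\psi_0-\psi_J+5J\xi$.

For $i<i'$, condition on the history up to $u_i$, follow $\pi'$ to $u_{i'}$, and take the exit $z_{J-i'}(u_{i'})$. By (7),
$$\mathbb E\|X_i-X_{i'}\|^2\le\psi_i-\psi_{i'}+5\xi.\tag{8}$$
Next, follow $\pi'$ from $u_{i-1}$ to $u_i$ and take the exit $z^+_{J-i}(u_i)$. Apply (7), drop its nonnegative right side, and sum over $i$ to obtain
$$\mathbb E\sum_{i=1}^J\sum_{\theta\in F(u_i)}\mu_\theta(1-X_{i,\theta})^2\le\Gamma.\tag{9}$$

For $i\ge1$, the interval $[i,J]$ splits into at most $L$ dyadic intervals with lengths in $\{1,2,\dots,2^{L-1}\}$. Since $X_J=0$, the Cauchy–Schwarz inequality gives
$$\max_{i\ge1}X_{i,\theta}^2\le L\sum_{[a,b]}(X_{a,\theta}-X_{b,\theta})^2,$$
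where the sum runs over all dyadic subintervals of $[0,J]$ with these lengths. For each of the $L$ lengths, the bounds (8) telescope to at most $\Gamma$. Thus
$$\mathbb E\sum_\theta\mu_\theta\max_{i\ge1}X_{i,\theta}^2\le L^2\Gamma.\tag{10}$$

Every type covered by $\pi'$ lies in some $F(u_i)$ with $i\ge1$, and $1\le2(1-X_{i,\theta})^2+2X_{i,\theta}^2$. So (9) and (10) give $\operatorname{cov}(\pi')\le2(1+L^2)\Gamma$. This is the second inequality of the lemma. $\square$

**Proof of Lemma 5:** We attach sets to the reference process. After each move, draw an independent uniform number $y\in(0,1]$, and attach the set $\{\theta:h_\theta\ge y\}$ to the next state. A closing move leads to a state with the set $\Theta$ and no moves. The start is $(s,\emptyset)$. Each move produces at most $k+1$ sets, so this is an MDP of polynomial size.

A plan that ignores the sets has $\operatorname{cov}=\mathbb E\chi$. For an arbitrary plan,
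$$\Pr(\theta\text{ is covered})\le\Pr(H_\theta>1)+\mathbb E\sum_th_{\theta,t}\mathbf 1\Big\{\sum_{i\le t}h_{\theta,i}\le1\Big\}\le2\,\mathbb E\min\{1,H_\theta\}.$$
Hence $\operatorname{cov}\le4\,\mathbb E\chi$ by (3).

Apply Lemma 4 with $\lambda=1/(12\alpha K)$ and $\xi=1/(20\alpha J)$. Reject if $\Phi^\star<1/(2\alpha)$. If $K>8V(s)$, the plan of Lemma 3 shows that
$$\Phi^\star\ge\frac1\alpha-\frac1{4\alpha}-\frac1{4\alpha},$$
so the procedure does not reject.

Whenever it does not reject, the computed plan $\pi$ satisfies $96\alpha K\,\mathbb E\chi-\operatorname{price}(\pi)\ge6K$. Compute the expected number of moves of $\pi$ from a linear system. Choose an admissible $\eta$ whose product with this number is at most $K$. Then $\mathbb EW\le\operatorname{price}(\pi)+K$, so $\pi$ satisfies (4).

It remains to remove the randomization. Regard the attached set as part of the memory of $\pi$. A configuration $\sigma$ consists of the memory and the current state. A decision is either to stop, or to select a move and the next memory.

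Let $U(\sigma,w)$ be the expected future change of $M\chi-2W$ under $\pi$, given the current products $w$. This function is affine in $w$. Its coefficients are found from linear systems on the reachable configurations. Set $U:=0$ after the execution ends.

The deterministic plan considers the decisions to which $\pi$ gives positive probability. It takes the first one that maximizes the expected next value of
$$Y:=M\chi-2W+U(\sigma,w),$$
where $\chi$ and $W$ refer to the record so far. Then $Y$ is a submartingale under $\mathsf Q$, with initial value at least $K$. After $n$ moves, $Y\le M-2\eta n$. The expected number of moves is therefore finite. Since $U$ is bounded, dominated convergence gives (4). $\square$

## Appendix B

**Proof of Theorem 1:** *Budgets and running time.* We have $\overline V\ge\varphi$, and a rejected budget is at most $8\overline V$. So every round uses a budget
$$K\le16(\overline V+\epsilon).\tag{11}$$

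The number $\overline V$ is at most exponential in the input size. To see this, cycle through the types. For each type, spend $|S|$ stages inducing actions along shortest positive-probability paths of that type to $B$, paying $1+\max r_\theta(s,a)$ per stage. Each cycle succeeds with probability at least $p_{\min}^{|S|}$, where $p_{\min}$ is the least positive transition probability.

Step 2 therefore tries polynomially many budgets. The weights in Step 1 are integers at most $2k$, so Step 2 takes time polynomial in the input size alone. The numbers $\ell_\theta$ and $w_\theta$ have length polynomial in the input size and the number of elapsed stages.

*One round.* Fix the true type $\theta$ and condition on the preceding rounds. Let $\mathsf P_{\theta'}$ and $\mathsf Q$ refer to the plan with the early stop of Step 3. Each move increases $W$ by an amount between $\eta$ and $3K$. So this plan has bounded length, and $W\le2M$.

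On each execution, $M\chi-W$ for the stopped plan is at least $M\chi-2W$ for the original plan. Indeed, if the early stop occurs, both values of $W$ are at least $M$, while $\chi\le1$. Thus (4) gives
$$K+\mathbb E_{\mathsf Q}W\le M\,\mathbb E_{\mathsf Q}\chi.\tag{12}$$

Let $q$ be the probability that $\theta$ reaches $B$ in this round. Define the *progress*
$$G:=q+\sum_{\theta'}\mu_{\theta'}\,d(\mathsf P_\theta,\mathsf P_{\theta'}).$$

Consider a record with no move at a target, and let $H_{\theta\theta'}$ be the sum of $d(O_\theta,O_{\theta'})$ over its moves. If $H_\theta>0$, let $g(\theta')\in[0,1]$ be the fraction of $H_\theta$ contributed by the moves at which $d(O_\theta,O_{\theta'})\ge h_\theta/16$. Then $H_{\theta\theta'}\ge g(\theta')H_\theta/16$. By Lemma 2, $g$ has $\mu$-mean at least $1/4$. Consequently,
$$\min\{1,H_\theta\}\le64\sum_{\theta'}\mu_{\theta'}\min\{1,H_{\theta\theta'}\}.$$
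Taking expectations and using both parts of Lemma 1, we obtain
$$d(\mathsf P_\theta,\mathsf Q)\le12\,\mathbb E_{\mathsf P_\theta}\min\{1,H_\theta\}=O(G).\tag{13}$$
By (3), Lemma 1, (1), and (13),
$$\mathbb E_{\mathsf Q}\chi\le16\sum_{\theta'}\mu_{\theta'}d(\mathsf Q,\mathsf P_{\theta'})\le32\,d(\mathsf Q,\mathsf P_\theta)+32G=O(G).\tag{14}$$
Together, (12) and (14) give $K+\mathbb E_{\mathsf Q}W=O(MG)$. In particular, $G=\Omega(1/\alpha)$.

An accepted move costs at most its price plus $\eta$. A refused or closing move costs at most $3K$ and ends the round. By (2) and (13), the expected cost of the round is at most
$$3K+2\,\mathbb E_{\mathsf Q}W+8M\,d(\mathsf P_\theta,\mathsf Q)=O(\alpha KG).\tag{15}$$

*All rounds.* Let $\nu$ be the distribution proportional to $\sqrt{\ell_{\theta'}}$. The weights in Step 1 sum to at least $2k$ before rounding, and rounding removes at most $k$. Hence $\mu\le2\nu$.

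Almost surely $\ell_\theta>0$. The potential
$$\Lambda:=\ln\sum_{\theta'}\sqrt{\ell_{\theta'}/\ell_\theta}$$
is nonnegative and starts at $\ln k$. By Jensen's inequality, its expected change in a round is at most
$$\ln\sum_{\theta'}\nu_{\theta'}\big(1-d(\mathsf P_\theta,\mathsf P_{\theta'})\big)\le-\frac12\sum_{\theta'}\mu_{\theta'}d(\mathsf P_\theta,\mathsf P_{\theta'}).$$
The target is reached at most once. So the expected sum of $G$ over all rounds is at most $1+2\ln k$.

Since $G=\Omega(1/\alpha)$, the expected number of rounds is $O(\alpha\log2k)$. Each round is finite, so $B$ is reached almost surely. By (11) and (15), the expected total cost is $O(\alpha\log2k)(\overline V+\epsilon)$, where $\alpha=O(\log^22k)$. All responses are unique, so the bound holds for every tie-breaking rule. The statement about restarts follows from Remark 1. $\square$

**Proof of Theorem 2:** Consider the algorithm without the early stop in Step 3. With common transitions, every discrepancy is $0$ or $1$, and $\mu$ is uniform on the set $T$ of types consistent with the observations.

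Couple a round with an execution of the reference process, and let $\chi$ and $W$ refer to the latter. Let $T'$ be the consistent set after the round. By the proof of Lemma 2, a refusal or a move at a splitting state gives $|T'|\le\frac34|T|$. Otherwise, either the target is reached, or the two executions coincide and $|T'|=(1-\chi)|T|$. In all cases,
$$\mathbf 1\{B\text{ is reached}\}+\ln(|T|/|T'|)\ge\chi/4.$$
So the expected sum of $\chi$ over all rounds is at most $4(1+\ln k)$.

A round costs at most $W+3K$. By (4), its expected cost is at most $3M\,\mathbb E\chi$, and $\mathbb E\chi\ge1/(192\alpha)$. By Markov's inequality, there is an explicit $R=O(\alpha\log2k)$ such that $B$ is reached within $R$ rounds with probability at least $3/4$.

A round can be simulated in polynomial time. The vector $w\in\{0,1\}^\Theta$ changes at most $k$ times. Between changes, the configuration follows a Markov chain of polynomial size. The distribution of the next change, or of the end of the round, is found from a linear system and can be sampled with exponentially small error.

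For each type and each initial state outside $B$, simulate the first $R$ rounds $O(\log(2k|S|))$ times. Output the largest budget $\widehat K$ used in any simulation. The lower bound on $\overline V$ follows from (11).

For a given type and initial state, let $K'$ be the least budget that is exceeded in the first $R$ rounds with probability at most $1/4$. Each simulation uses a budget of at least $K'$ with probability above $1/4$. By a union bound, with probability at least $2/3$ we have $\widehat K\ge K'$ for all types and initial states.

Assume this event, and consider the following incentive sequence. Run the algorithm, but abandon the attempt after $R$ rounds, or before any round whose budget exceeds $\widehat K$. Then reset the likelihoods and begin a new attempt at the current state. Each attempt succeeds with probability at least $1/2$ and has expected cost $O(\alpha\widehat K\log2k)$. Hence $\overline V=O(\widehat K\log^32k)$. $\square$

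**Proof of Theorem 3:** In the group Steiner problem on trees, we are given a rooted tree with integer edge lengths and $k$ nonempty groups of vertices. We seek the least length $\mathrm{GST}$ of a subtree that contains the root and meets every group. By the gap reduction of [15], for each fixed $\beta>0$, a randomized polynomial-time $\log^{2-\beta}k$-approximation of this value implies $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$.

Take the vertices and one target as states, with $s_1$ the root, and take one type per group. Let $D$ exceed the total edge length. Each vertex has the following actions:

- a restart, with reward $0$;
- a traversal of each incident edge, with reward equal to minus its length;
- an exit to the target, with reward $0$ for the types whose groups contain the vertex, and $-D$ for the others.

We show that $\mathrm{GST}\le V(s_1)\le2\,\mathrm{GST}$. For the upper bound, traverse an optimal subtree depth first. Offer the length plus $\eta$ on the next edge, and $2\eta$ on the exit. For small $\eta$, each type exits at its first visit to its group. Let $\eta\to0$.

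For the lower bound, fix an incentive sequence of worst-case cost below $D$, and let all ties be broken in one fixed order. Consider a *phantom* agent whose exit reward is $-D$ everywhere. Each type behaves like the phantom until the phantom first visits that type's group. If this never happens, the type fails to reach the target or is paid at least $D$. So the phantom visits every group.

The edges that it has traversed by then form a subtree that contains the root and meets every group. The type whose group is visited last is paid at least their total length. $\square$

**Proof of Theorem 4:** Given a CNF formula with variables $x_1,\dots,x_n$, take one type per clause. The states are $s_1$, states $u_1,\dots,u_{n+1}$, one state per literal, and a target. The actions are as follows.

- An action of reward $-1$ leads from $s_1$ to $u_1$.
- Actions of reward $0$ lead from $u_i$ to each literal of $x_i$, and from these literals to $u_{i+1}$.
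- Each literal and $u_{n+1}$ have an exit to the target. Its reward is $0$ if the state is a literal of the type's clause, and $-D$ otherwise.

For (a), add self-loops of reward $0$ at $s_1$ and $u_{n+1}$. Then $\overline V\le D+1$. For (b), add instead a restart of reward $0$ at every state other than the target.

Leaving $s_1$ costs at least $1$. Suppose that the formula is satisfiable. Offer $1+\eta$ for leaving $s_1$, offer $\eta$ along the path of a satisfying assignment, and offer $2\eta$ on the exits. These offers are stationary, and every type exits at a literal of its clause. Letting $\eta\to0$ shows that the value is $1$ in both parts.

Suppose that the formula is unsatisfiable. Let ties be broken in a fixed order, and consider again a phantom whose exit reward is always $-D$. It visits at most one literal of each variable. In (a), this holds because it cannot return to $u_i$. In (b), it holds because stationary offers induce the same choice at every visit to $u_i$.

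Some clause therefore contains none of the visited literals. Its type behaves like the phantom throughout, so it fails to reach the target or is paid at least $D$. $\square$
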